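# Sharp peaking exponents for affine prescribed-time control of a class of uncertain nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chained nonholonomic systems with triangular, linearly bounded uncertainty can be steered to zero at a prescribed time by affine time-varying feedback. This paper determines the transient cost of using affine feedback. Let $M(R)$ be the worst-case amplification of the $n$ chained states and the $m$ controller states, over all their initial values and all uncertainties, when $|x_0(0)|\le R$. Let $k$ be the lower bandwidth of the uncertainty. For affine controllers with analytic gains, the least possible order of $\ln M(R)$ is $R^{\rho}$ with $\rho=\max\{k/(k+1),(n-1)/(n+m)\}$. For $C^\infty$ gains and $k\ge1$, it is $R^{k/(k+1)}$ at every controller order. Both orders are attained by state feedback, and by output feedback if $m\ge1$. If products of $x_0$ with the other states are allowed, static state feedback and $n$th-order output feedback both keep $M$ bounded. None of the designs uses the uncertainty bounds.

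**Index Terms**—Nonholonomic systems; Prescribed-time control; Peaking; Performance limitations.

## I. Introduction

Chained nonholonomic systems cannot be stabilized by smooth time-invariant feedback [2]. The standard alternatives are discontinuous feedback [3] and smooth time-varying feedback [4], [5]. Exact convergence at a given instant can be obtained with gains that become singular at that instant [6], [7]. This technique was brought to chained systems in [8], [9].

Zhang, Zhou, Fan and Lam [1] showed that even an affine controller suffices. Their state and output feedback laws are smooth and global, tolerate triangular uncertainty, and have parameters independent of the initial state. However, their estimates contain a factor $\mathrm e^{\upsilon|x_0(0)|t}$. This allows a large initial error in one coordinate to amplify all the others exponentially. One is led to ask whether this factor comes from the proof, from the particular design, or from affine feedback itself.

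Existing limitation results concern other quantities. Classical peaking is measured against the assigned decay rate [10]. For prescribed-time control, the known limitations concern gain growth [11], [12] and measurement noise [13]. We know of no lower bound on peaking in terms of $x_0(0)$.

This paper answers the question, and its contributions are twofold. First, we prove that affine feedback forces stretched-exponential peaking whenever its gains are analytic or the uncertainty has an entry below the diagonal (Theorem 1). We construct controllers that attain the exponents (Theorems 2 and 3). In particular, the state feedback of [1] has the exact exponent $(n-1)/n$, and adding controller states can lower it. Second, we remove the dependence on $x_0(0)$ from the state estimates of [1] by means of bilinear terms (Theorem 4).

**Notation:** $\|\cdot\|$ is the 2-norm and $e_i$ is the $i$th unit vector. The matrix $A_N\in\mathbf R^{N\times N}$ has ones on the superdiagonal and zeros elsewhere. The letter $C$ denotes positive constants that may change from line to line. They may depend on the controller, $T$, the uncertainty bounds and the exponent $\rho$, but not on time, the initial state or the particular uncertainty.

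## II. Problem Introduction and Preliminaries

### A. Problem Introduction

For $n\ge2$ and a prescribed time $T>0$, we study the system of [1],

$$
\begin{cases}
\dot x_0=u_0,\\
\dot x_i=u_0x_{i+1}+\phi_i(t,u,x),& i=1,\dots,n-1,\\
\dot x_n=u+\phi_n(t,u,x),
\end{cases}\tag{1}
$$

with $x=[x_1,\dots,x_n]^{\mathrm T}$ and output $y=[x_0,x_1]^{\mathrm T}$.

**Assumption 1.** The functions $\phi_i$ are continuous and $|\phi_i(t,u,x)|\le\sum_{j\le i}c_{ij}|x_j|$, where the $c_{ij}\ge0$ are fixed constants.

The *bandwidth* of the uncertainty is $k=\max\{i-j:c_{ij}>0\}$, with $k=0$ if all $c_{ij}$ vanish.

Consider a controller with state $\xi\in\mathbf R^m$, $m\ge0$. Put $\chi=[x^{\mathrm T},\xi^{\mathrm T}]^{\mathrm T}$ and $N=n+m$. The controller is *admissible* if, for every $\phi$ satisfying Assumption 1 and every $(x_0(0),\chi(0))$, all solutions exist on $[0,T)$ and $x_0,\chi,u_0,u$ tend to zero as $t\to T$.

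The *peak* $M(R)\in[1,\infty]$ of the controller is the least number such that

$$
\|\chi(t)\|\le M(R)\|\chi(0)\|,\qquad t\in[0,T),\tag{2}
$$

for all such $\phi$ and all solutions with $|x_0(0)|\le R$. As in [1], the value $\xi(0)$ is arbitrary. Theorems 1 and 2 of [1] give $\ln M(R)=O(R)$.

A controller is *affine* if

$$
[u_0,\ u,\ \dot\xi^{\mathrm T}]^{\mathrm T}=\mathcal K(t)[x_0,\ \chi^{\mathrm T}]^{\mathrm T}+r(t),\tag{3}
$$

with $\mathcal K$ and $r$ of class $C^\infty$ on $[0,T)$. It is *analytic* if these coefficients are real analytic on $[0,T)$. Both controllers in [1] are affine and analytic.

**Problem 1.** Find the least possible order of growth of $\ln M(R)$ among admissible affine controllers of order $m$, with and without analyticity.

**Problem 2.** Find admissible smooth state and output feedback controllers whose peak is bounded in $R$.

The answer to Problem 1 involves the exponents

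$$
\rho_{\mathrm s}=\frac{k}{k+1},\qquad \rho_{\mathrm a}=\max\left\{\frac{k}{k+1},\frac{n-1}{n+m}\right\}.
$$

### B. Preliminaries

*1) A time-varying transformation.* We use the scaling of [1] in logarithmic time (compare [14]). Let

$$
\gamma=\frac1{T-t},\qquad \tau=\ln(T\gamma),\qquad \sigma=\gamma u_0,
$$

and define $z_i=\gamma^{2(n-i)}x_i$ for $1\le i\le n$ and $z_{n+j}=\xi_j$. A prime denotes $\mathrm d/\mathrm d\tau$. System (1) gives

$$
z_i'=2(n-i)z_i+\sigma z_{i+1}+\psi_i\quad(i<n),\qquad z_n'=u/\gamma+\psi_n,
$$

where $\psi_i=\gamma^{2(n-i)-1}\phi_i$. Set $\psi_i=0$ for $i>n$, and let $E=\mathrm{diag}\{n-1,\dots,1,0,\dots,0\}\in\mathbf R^{N\times N}$. With $d=\max c_{ij}T^{1+2(i-j)}$, Assumption 1 yields

$$
|\psi_i|\le d\,\mathrm e^{-\tau}\sum_{j:\,0\le i-j\le k}|z_j|,\qquad \|\psi\|\le nd\,\mathrm e^{-\tau}\|z\|.\tag{4}
$$

Moreover,

$$
\|\chi(t)\|\le C\|z(\tau)\|,\qquad \|z(0)\|\le C\|\chi(0)\|.\tag{5}
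$$

All our designs use a first input of the form

$$
u_0=-\gamma h(\tau)\left(x_0+\frac{\beta}{2\gamma^2}\right)+\frac\beta\gamma,\qquad\beta>0.\tag{6}
$$

With $\mu=3x_0(0)/T^2+3\beta/2$, integration gives

$$
x_0=\frac{\mu T^2}{3}\mathrm e^{-\int_0^\tau h}-\frac{\beta}{2\gamma^2},\qquad
\sigma=\beta-\frac\mu3h(\tau)\,\mathrm e^{2\tau-\int_0^\tau h}.\tag{7}
$$

The choice $h\equiv3$ is the law of [1]. In that case $\sigma=\beta-\mu\mathrm e^{-\tau}$ and

$$
|x_0(t)|+(T-t)|u_0(t)|\le C(1+|x_0(0)|)(T-t)^2.\tag{8}
$$

*2) A shearing transformation.* For $j\le i$, define

$$
\varrho_{ij}=\frac{\min\{i,n\}-\min\{j,n\}}{i-j+1}.
$$

A coupling from state $j$ into equation $i$ closes a loop of $i-j+1$ integrators. The number $\varrho_{ij}$ is the fraction of its links that carry $u_0$.

Given $\rho\in(0,1)$ and $q\ge1$, put $w_i=\rho i-\min\{i,n\}$. Dividing the $i$th state by $q^{w_i}$ multiplies the $(i,j)$ coefficient by $q^{w_j-w_i}$, where

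$$
w_{i+1}-w_i=\begin{cases}\rho-1,&i<n,\\ \rho,&i\ge n,\end{cases}
\qquad
w_j-w_i=\rho+(i-j+1)(\varrho_{ij}-\rho)\quad(j\le i).\tag{9}
$$

Such transformations are classical in asymptotic integration [15]. We combine them with a standard instability estimate.

**Lemma 1.** Let the real matrix $Z$ have an eigenvalue with positive real part. There is $\varepsilon>0$ with the following property. If $\omega>0$ and $\tilde Z$ is continuous with $\|\tilde Z(t)-Z\|\le\varepsilon$ on $[t_0,t_1]$, then the transition matrix of $\dot v=\omega\tilde Z(t)v$ over $[t_0,t_1]$ has norm at least $\varepsilon\mathrm e^{\varepsilon\omega(t_1-t_0)}$.

**Proof.** Choose $\alpha>0$ below that real part, such that no two eigenvalues of $Z-\alpha I$ (equal or not) sum to zero. Then $(Z-\alpha I)^{\mathrm T}W+W(Z-\alpha I)=I$ has a symmetric solution. Evaluating this equation on the unstable eigenvector shows that $W$ has a positive eigenvalue. If $2\varepsilon\|W\|\le1$, then

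$$
\frac{\mathrm d}{\mathrm dt}v^{\mathrm T}Wv\ge2\alpha\omega\,v^{\mathrm T}Wv.
$$

Start from a unit vector with $v^{\mathrm T}Wv>0$, and decrease $\varepsilon$ if necessary. ∎

*3) Stabilizing gains.* We need a real analytic periodic row vector $\kappa(\tau)$ such that the transition matrix of $v'=(A_N+e_N\kappa(\tau))v$ satisfies

$$
\|\Phi_\kappa(\tau,\tau_0)\|\le\Gamma\mathrm e^{-\eta(\tau-\tau_0)},\qquad\tau\ge\tau_0,\tag{10}
$$

for some $\Gamma\ge1$ and $\eta>0$. For state feedback, any constant stabilizing gain will do. For output feedback we use the following auxiliary fact, obtained by the Lie saturation method of Jurdjevic and Kupka [16].

**Lemma 2.** For $N\ge3$, there are trigonometric polynomials $\kappa_1,\kappa_N$ of a common period such that $\kappa=\kappa_1e_1^{\mathrm T}+\kappa_Ne_N^{\mathrm T}$ satisfies (10).

**Proof.** Write $B_j=e_Ne_j^{\mathrm T}$. Let $\mathcal S$ be the closure of the semigroup generated by the matrices $\exp(t(A_N+aB_1+bB_N))$, with $t>0$ and $a,b\in\mathbf R$. Let
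$$\mathcal W=\{X:\mathrm e^{tX}\in\mathcal S\text{ for all }t\ge0\}.$$
This is a closed cone, and it is convex by the Lie–Trotter formula. If $X,\pm Y\in\mathcal W$, then $\mathrm e^YX\mathrm e^{-Y}\in\mathcal W$. We have $A_N\in\mathcal W$, and letting $a$ or $b$ tend to $\pm\infty$ gives $\pm B_1,\pm B_N\in\mathcal W$.

Suppose that $\pm B_j\in\mathcal W$ with $j\le N-2$. Then

$$
\mathrm e^{sB_j}A_N\mathrm e^{-sB_j}=A_N+s(B_{j+1}-e_{N-1}e_j^{\mathrm T}),
$$

so $\pm(B_{j+1}-e_{N-1}e_j^{\mathrm T})\in\mathcal W$. Conjugation by $\mathrm e^{sB_N}$ multiplies the first term by $\mathrm e^s$ and fixes the second. Hence $\pm B_{j+1}\in\mathcal W$.

By induction, $\mathcal W$ contains every companion matrix, including a Hurwitz one. Therefore some piecewise constant pair $(a,b)$ on a finite interval has a transition matrix of norm less than one. This property persists under a sufficiently close $L^1$ approximation by trigonometric polynomials having the length of that interval as period. Periodicity then gives (10). ∎

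## III. A Lower Bound for Affine Feedback

The first half of the answer to Problem 1 is the following.

**Theorem 1.** Consider system (1) under Assumption 1, with any admissible affine controller of order $m$. There is $\upsilon>0$ such that, for all sufficiently large $R$:

1. $M(R)\ge\exp(\upsilon R^{\rho_{\mathrm s}})$ if $k\ge1$;
2. $M(R)\ge\exp(\upsilon R^{\rho_{\mathrm a}})$ if the controller is analytic.

**Proof.** *Step 1: Reduction to a linear system.* We may assume $M(R_0)<\infty$ for some $R_0>0$. Solutions with $\chi(0)=0$ and $|x_0(0)|\le R_0$ then satisfy $\chi\equiv0$. Along them, $x_0$ solves a scalar affine equation, so at each time it ranges over a nondegenerate interval. Hence $u$ and $\dot\xi$ contain neither an $x_0$ term nor a constant term:

$$
u=K(t)x+H(t)\xi,\qquad\dot\xi=G(t)x+F(t)\xi.\tag{11}
$$

For every $\lambda=x_0(0)\in\mathbf R$, there is thus a solution with $\chi\equiv0$. Along it $u_0=\lambda a(t)+a_0(t)$, with $a,a_0$ smooth. Since $x_0\to0$ for every $\lambda$, we have $a\not\equiv0$.

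Take a linear uncertainty $\phi=\Delta x$ allowed by Assumption 1. The derivative of $\chi(t)$ with respect to $\chi(0)$ along this solution is the transition matrix $\Phi(t,0)$ of (11) together with

$$
\dot x=(\lambda a+a_0)A_nx+\Delta x+e_nu.
$$

By (2), $\|\Phi(t,0)\|\le M(|\lambda|)$. By Liouville's formula, $\det\Phi(t,0)$ does not depend on $\lambda$. Since $\|\Phi^{-1}\|\le\|\Phi\|^{N-1}/|\det\Phi|$, for each fixed $t_0<T$ we obtain

$$
\|\Phi(t_1,t_0)\|\le CM(|\lambda|)^N,\qquad t_0\le t_1<T.\tag{12}
$$

*Step 2: A local normal form.* Fix an open interval on which $a\ne0$. Put $H_1=H$ and $H_{j+1}=\dot H_j+H_jF$. Let $\bar m\in\{0,\dots,m\}$ be the largest integer such that $H_1,\dots,H_{\bar m}$ are independent at some point of this interval. On a smaller interval $\mathcal I$ they are independent everywhere, and $H_{\bar m+1}$ is a linear combination of them with smooth coefficients.

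Define

$$
\bar x=[x^{\mathrm T},H_1\xi,\dots,H_{\bar m}\xi]^{\mathrm T}=\Pi(t)\chi.
$$

Since $\frac{\mathrm d}{\mathrm dt}(H_j\xi)=H_{j+1}\xi+H_jGx$, the vector $\bar x$ satisfies a closed linear system on $\mathcal I$. Its matrix is the sum of three parts:

- a superdiagonal whose first $n-1$ entries are $\lambda a+a_0$ and whose other entries are $1$;
- the matrix $\Delta$, padded with zeros;
- a lower triangular matrix $D(t)$, independent of $\lambda$ and $\Delta$, whose first $n-1$ rows vanish.

Its transition matrix satisfies $\bar\Phi(t_1,t_0)\Pi(t_0)=\Pi(t_1)\Phi(t_1,t_0)$. As $\Pi$ has full row rank, (12) also holds for $\bar\Phi$, for fixed $t_0<t_1$ in $\mathcal I$.

Let $\rho_D$ be the largest $\varrho_{ij}$ for which $D_{ij}\not\equiv0$ on $\mathcal I$, with $\rho_D=0$ if $D\equiv0$. Put $\rho=\max\{\rho_D,\rho_{\mathrm s}\}$.

*Step 3: Analytic controllers satisfy $\rho\ge\rho_{\mathrm a}$.* Suppose that the first column of $D$ vanishes on $\mathcal I$. This means $Ke_1=0$ and $H_jGe_1=0$ there, for $j\le\bar m$. Let $\xi$ be the solution of $\dot\xi=F\xi+Ge_1$ on $[0,T)$ that vanishes at a chosen point of $\mathcal I$.

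On $\mathcal I$, the functions $H_j\xi$ solve a homogeneous linear system, so they vanish. Thus $Ke_1+H\xi=0$ on $\mathcal I$, and by analyticity on $[0,T)$. Since $A_ne_1=0$, the closed loop with $\phi=0$ has a solution with $x\equiv e_1$. This contradicts admissibility.

Hence $D_{i1}\not\equiv0$ for some $n\le i\le n+\bar m$, and $\rho_D\ge(n-1)/(n+m)$. Both assertions therefore follow once we prove $\ln M(R)\ge\upsilon R^\rho$ whenever $\rho>0$.

*Step 4: The dominant loops.* If $\rho_D\ge\rho_{\mathrm s}$, take $\Delta=0$. Otherwise take $\Delta=c_{ij}e_ie_j^{\mathrm T}$, where $c_{ij}>0$ and $i-j=k$. Let $\lambda=\pm R$ and $v_i=R^{-w_i}\bar x_i$. By (9),

$$
\dot v=R^\rho\big(Z_\pm(t)+o(1)\big)v\qquad(R\to\infty),
$$

uniformly on compact subsets of $\mathcal I$. The superdiagonal of $Z_\pm$ is $(\pm a,\dots,\pm a,1,\dots,1)$. Its only other entries are those of $D+\Delta$ with $\varrho_{ij}=\rho$, which we call *critical*. They lie strictly below the diagonal, because $\rho>0$.

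Choose $t_0\in\mathcal I$ at which some critical entry is nonzero. In the directed graph of $Z_\pm(t_0)$, an index can increase only by one. The simple cycles are therefore exactly the loops $j\to j+1\to\dots\to i\to j$ closed by the nonzero critical entries.

These cycles have distinct lengths. Indeed, if $\Delta\ne0$, there is only one. If $\Delta=0$, a critical entry has $j<n\le i$, and its length $\ell=i-j+1$ determines $j$ through $n-j=\rho\ell$.

Let $\ell\ge2$ be the shortest length, and let $\delta\ne0$ be the corresponding entry. Counting closed walks gives

$$
\operatorname{tr}Z_\pm(t_0)^s=0\quad(1\le s<\ell),\qquad
\operatorname{tr}Z_\pm(t_0)^\ell=\ell\delta\,(\pm a(t_0))^{\rho\ell}\ne0,
$$

where $\rho\ell$ is an integer. If $\ell=2$, then $\rho\ell=1$, and we choose the sign that makes the last trace positive. Otherwise we choose either sign.

The resulting matrix $Z$ is not nilpotent and has $\operatorname{tr}Z^2\ge0$, so its eigenvalues cannot all be imaginary. Since $\operatorname{tr}Z=0$, one of them has positive real part.

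Lemma 1 now applies on a short fixed interval $[t_0,t_1]$ for all large $R$. Undoing the shearing and using (12), we get

$$
\varepsilon\exp\big(\varepsilon(t_1-t_0)R^\rho\big)\le CR^CM(R)^N,
$$

which proves the claim. ∎

The proof uses the first input only through the form $u_0=\lambda a+a_0$ with $a\not\equiv0$. The bounds therefore remain valid if $u_0$ is generated from $x_0$ by a separate affine dynamic controller, with fixed initial state, whose states are not counted in $\chi$.

## IV. Affine State and Output Feedback with Optimal Exponents

Let $\kappa$ satisfy (10), and fix $\beta\ge(2n+1)\Gamma/\eta$. We combine (6) with

$$
u=\beta\gamma\xi_1,\qquad\dot\xi_j=\beta\gamma\xi_{j+1}\quad(j=1,\dots,m),\qquad
\xi_{m+1}:=\vartheta(\tau)\kappa(\beta\tau)z,\tag{13}
$$

where $\vartheta(\tau)\in[0,1]$ is specified below. This controller is affine and does not involve the $c_{ij}$. If $m\ge1$ and $\kappa$ comes from Lemma 2, it uses only $y$ and $\xi$.

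The input $u_0$ does not depend on $\chi$, and the $\chi$-equation has linear growth. Hence all solutions exist on $[0,T)$.

On any interval where $\vartheta=1$, the derivative $z'$ differs from $\beta(A_N+e_N\kappa(\beta\tau))z$ by at most $(2(n-1)+|\sigma-\beta|+nd\,\mathrm e^{-\tau})\|z\|$ in norm. By (10) and Gronwall's inequality, on such an interval

$$
\|z(\tau)\|\le\Gamma\exp\left(-3\Gamma(\tau-\tau_0)+\Gamma\int_{\tau_0}^\tau\big(|\sigma-\beta|+nd\,\mathrm e^{-s}\big)\mathrm ds\right)\|z(\tau_0)\|.\tag{14}
$$

### A. Analytic Gains

**Theorem 2.** Let Assumption 1 hold, and take $h\equiv3$ and $\vartheta\equiv1$. Then the controller (6), (13) is analytic and admissible. It satisfies (8) and

$$
\|\chi(t)\|+(T-t)|u(t)|\le C\exp\big(C|x_0(0)|^\rho\big)(T-t)^2\|\chi(0)\|\tag{15}
$$

with $\rho=\rho_{\mathrm a}$. Thus $\rho_{\mathrm a}$ is the optimal exponent for analytic affine state feedback of order $m\ge0$, and for analytic affine output feedback of order $m\ge1$.

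**Proof.** By (5) and $|u|\le C\gamma\|z\|$, it suffices to show

$$
\|z(\tau)\|\le C\exp(C|\mu|^\rho)\,\mathrm e^{-2\tau}\|z(0)\|.\tag{16}
$$

Let $\tau_1=\ln\max\{1,|\mu|\}$. Suppose first that $|\mu|>1$ and $\tau\le\tau_1$. Put $q=|\mu|\mathrm e^{-\tau}\ge1$ and $v_i=q^{-w_i}z_i$, so that $v_i'=w_iv_i+q^{-w_i}z_i'$.

Since $|\sigma|\le(1+\beta)q$, the superdiagonal coefficients of the $v$-system are at most $Cq^\rho$ in absolute value, by (9). The couplings below the diagonal are of two kinds:

- Those bounded in (4) have $\varrho_{ij}\le k/(k+1)$.
- Those due to $\kappa$ lie in row $N$ and have $\varrho_{Nj}\le(n-1)/N$.

By (9), their coefficients are also at most $Cq^\rho$. Hence $\|v'\|\le Cq^\rho\|v\|$. As $\int_0^{\tau_1}q^\rho\,\mathrm d\tau\le|\mu|^\rho/\rho$, we obtain

$$
\|z(\tau)\|\le|\mu|^C\exp(C|\mu|^\rho)\|z(0)\|.
$$

Since $\mathrm e^{2\tau}\le\mu^2$ and $\ln|\mu|\le|\mu|^\rho/\rho$, this gives (16) on $[0,\tau_1]$.

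For every $\mu$ we have $\int_{\tau_1}^\infty|\sigma-\beta|\,\mathrm d\tau\le1$. Thus (14) extends (16) to $\tau\ge\tau_1$. Optimality follows from Theorem 1. ∎

The state feedback of [1] is the case $m=0$ and $\kappa=-e_n^{\mathrm T}P_n$, where $P_n>0$ solves $A_n^{\mathrm T}P_n+P_nA_n-P_ne_ne_n^{\mathrm T}P_n=-P_n$. For the value of $\beta$ chosen there, the proof of [1, Theorem 1] gives

$$
V'\le(-1+2\sqrt3\,n|\sigma-\beta|)V,\qquad V=\gamma^2z^{\mathrm T}P_nz.
$$

Using this in place of (14) for $\tau\ge\tau_1$ again bounds the peak by $C\exp(CR^{\rho_{\mathrm a}})$. So for that controller, $\ln M(R)$ has the exact order $R^{(n-1)/n}$, even without uncertainty.

### B. Smooth Gains

Analyticity entered Theorem 1 only in Step 3, where it prevented the feedback from $x_1$ from being switched off while $x_0$ is corrected. Smooth gains can separate these two actions in time.

Choose a $C^\infty$ function $\vartheta_0:\mathbf R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Choose a $C^\infty$ function $h_0\ge0$ supported in $[1/3,2/3]$ with integral $4$. Define

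$$
h(\tau)=\sum_{l\ge1}2^lh_0\big(2^l(\tau-l)\big),\qquad
\vartheta(\tau)=1-\sum_{l\ge1}\vartheta_0\big(2^l(\tau-l)\big).\tag{17}
$$

**Theorem 3.** Let Assumption 1 hold. The affine controller (6), (13), (17) is admissible. It satisfies (8), and it satisfies (15) for every $\rho\in(0,1)$ with $\rho\ge\rho_{\mathrm s}$. Thus, for $k\ge1$, $\rho_{\mathrm s}$ is the optimal exponent for affine state feedback of any order, and for affine output feedback of any order $m\ge1$. For $k=0$, $\ln M(R)=O(R^\rho)$ for every $\rho>0$.

**Proof.** Let $J_l=[l,l+2^{-l}]$. By (7), $\sigma=\beta$ outside the middle thirds of these windows, and $|\sigma-\beta|\le C|\mu|2^l\mathrm e^{-2l}$ on $J_l$. Also $\exp(-\int_0^\tau h)\le C\mathrm e^{-4\tau}$. This proves (8) and

$$
\epsilon_l:=\int_{J_l}|\sigma-\beta|\,\mathrm d\tau\le C|\mu|\mathrm e^{-2l}.
$$

On the outer thirds of $J_l$ we have $\|z'\|\le C\|z\|$. On the middle third we have $\vartheta=0$. There, put $\omega=(1+\epsilon_l)^{1-\rho}$, and let $v_i=\omega^{i-n}z_i$ for $i\le n$ and $v_i=z_i$ for $i>n$. By (4),

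$$
\|v'\|\le\left(\frac{|\sigma-\beta|}{\omega}+C\omega^k\right)\|v\|,\qquad\|v\|\le\|z\|\le\omega^{n-1}\|v\|.
$$

We have $\epsilon_l/\omega\le\epsilon_l^\rho$ and $\ln\omega\le\epsilon_l^\rho/\rho$. Since $k(1-\rho)\le\rho$, we also have $\omega^k\le1+\epsilon_l^\rho$. Therefore, over any initial segment of $J_l$, $\|z\|$ grows by a factor of at most $\exp(C\epsilon_l^\rho+C2^{-l})$. The product of these factors over all $l$ is at most $C\exp(C|\mu|^\rho)$.

On the gaps outside the windows, (14) holds with $\sigma=\beta$. The interval $[0,\tau]$ meets at most $\tau+1$ gaps, in a set of total length at least $\tau-1$. Together they contribute a factor of at most

$$
\Gamma^{\tau+1}\exp\big(-3\Gamma(\tau-1)+\Gamma nd\big)\le C\mathrm e^{-2\tau}.
$$

Multiplying the two contributions gives (16), and hence (15). Optimality follows from Theorem 1. ∎

For $k\ge1$, analytic gains therefore match the smooth exponent exactly when $m\ge(n-1-k)/k$. Further controller states do not lower it. If $c_{n1}>0$, no affine controller of any order improves on the exponent of the state feedback in [1].

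## V. Bilinear State and Output Feedback

To solve Problem 2, we make the part of the closed loop that multiplies $u_0$ a pure oscillation. This idea comes from Samson's skew-symmetric chained form [4]. Here the scaling adds the destabilizing term $2Ez$, which we dominate by averaging, uniformly in $x_0(0)$.

Let $N=n$ for state feedback and $N=2n$ for output feedback. Fix a real polynomial $p(s)=s^N+f(s)$, $\deg f<N$, with simple zeros $s_1,\dots,s_N$ on the imaginary axis. Write

$$
f(s)=\sum_{j=1}^Nf_js^{N-j},\qquad g(s)=\frac{\mathrm dp}{\mathrm ds}=\sum_{j=1}^Ng_js^{N-j}.
$$

Use (6) with $h\equiv3$, so that $\sigma=-3\gamma^2x_0-\beta/2$, and put $\theta_j=\sigma f_j+\alpha g_j$. The state feedback is

$$
u=-\gamma\sum_{j=1}^n\theta_jz_{n+1-j}.\tag{18}
$$

The output feedback, with $\xi_{n+1}:=0$, is

$$
u=\gamma\sigma\xi_1,\qquad
\dot\xi_j=\gamma\big(\sigma\xi_{j+1}-\theta_j\xi_1-\theta_{n+j}\gamma^{2n-2}x_1\big),\quad j=1,\dots,n.\tag{19}
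$$

The only nonlinear terms are products of $x_0$ with components of $\chi$.

**Theorem 4.** Let Assumption 1 hold. There are $\alpha,\beta>0$, depending only on $n$ and $p$, such that (6) with $h\equiv3$, combined with (18) or (19) respectively, is admissible. It satisfies (8) and

$$
\|\chi(t)\|\le C(T-t)^2\|\chi(0)\|,\qquad|u(t)|\le C(1+|x_0(0)|)(T-t)\|\chi(0)\|.
$$

In particular, $\sup_RM(R)<\infty$.

**Proof.** For a polynomial $f$ of degree less than $N$, define, in the two cases respectively,

$$
\mathcal G(f)=-\sum_{j=1}^nf_je_ne_{n+1-j}^{\mathrm T},\qquad
\mathcal G(f)=-\sum_{j=1}^ne_{n+j}\big(f_je_{n+1}^{\mathrm T}+f_{n+j}e_1^{\mathrm T}\big).
$$

In both cases, elimination along the superdiagonal gives $\det(sI-A_N-\mathcal G(f))=s^N+f(s)$. The closed loop is

$$
z'=(\sigma S+2E+\alpha\mathcal G(g))z+\psi,\qquad S=A_N+\mathcal G(f).
$$

Choose $U$ with $U^{-1}SU=\Omega=\mathrm{diag}\{s_1,\dots,s_N\}$. The eigenvalues of $S+\varepsilon\mathcal G(g)$ are the zeros of $p+\varepsilon g$, namely $s_j-\varepsilon+O(\varepsilon^2)$. By first-order eigenvalue perturbation, every diagonal entry of $U^{-1}\mathcal G(g)U$ equals $-1$. Take

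$$
\alpha=3+2\|U^{-1}EU\|,\qquad B=U^{-1}(2E+\alpha\mathcal G(g))U.
$$

Then $\operatorname{Re}B_{jj}\le-3$. Define the Hermitian matrix $X$ by $X_{jj}=0$ and $X_{jl}=(B+B^*)_{jl}/(s_j-s_l)$ for $j\ne l$. The matrix $B+B^*+\Omega^*X+X\Omega$ is then diagonal and at most $-6I$. Finally, take any positive

$$
\beta\ge2\|X\|(2\|B\|+3).
$$

Consider an interval on which $|\sigma|\ge\beta/2$. Put $v=U^{-1}z$ and $V=v^*(I+X/\sigma)v$. Since $\|B\|\ge3$, we have $\|X/\sigma\|\le1/9$, so

$$
\tfrac89\|v\|^2\le V\le\tfrac{10}9\|v\|^2.\tag{20}
$$

Moreover, $|\sigma'|=|\beta-\sigma|\le3|\sigma|$. Using $\Omega+\Omega^*=0$ and (4), we find

$$
V'\le\left(-6+\frac{\|X\|(2\|B\|+3)}{|\sigma|}+Cd\,\mathrm e^{-\tau}\right)\|v\|^2\le(-4+Cd\,\mathrm e^{-\tau})V.\tag{21}
$$

The remaining times satisfy $\beta/2<\mu\mathrm e^{-\tau}<3\beta/2$. For every $\mu$, they form at most one interval, of length at most $\ln3$, on which $\|v'\|\le C\|v\|$.

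Joining the at most three intervals gives $\|z(\tau)\|\le C\mathrm e^{-2\tau}\|z(0)\|$, with $C$ independent of $\mu$. The assertions follow from (5) and $|u|\le C\gamma(1+|\mu|)\|z\|$. ∎

## VI. A Numerical Example

Let $n=2$, $T=2.5$ and $c_{ij}=0$. Consider first the state feedback of [1] with $\beta=100$. These values of $T$ and $\beta$ are the ones in the example of [1]. The closed loop is

$$
z_1'=2z_1+\sigma z_2,\qquad z_2'=-\beta z_1-2\beta z_2.
$$

Take $x_0(0)=R$, $r=\sqrt{3/2+3R/(\beta T^2)}$ and $x(0)=[T^2(1+r),-1]^{\mathrm T}$. The ratio $\zeta=-z_1/z_2$ satisfies

$$
\zeta'=2\zeta+\beta\big(r^2\mathrm e^{-\tau}-(\zeta-1)^2\big),\qquad\zeta(0)=1+r.
$$

By comparison, $\zeta\ge1+r\mathrm e^{-\tau/2}$. Integrating $z_2'/z_2=\beta(\zeta-2)$ up to $\tau=2\ln r$ gives

$$
M(R)\ge\frac{\exp\big(2\beta(r-1-\ln r)\big)}{\sqrt{1+T^4(1+r)^2}}.
$$

Now apply Theorem 4 with $p(s)=s^2+1$ and $U$ unitary. Then $\alpha=5$, $\|B\|=10$ and $\|X\|=6$, so we may take $\beta=276$. The controller is

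$$
u_0=-\frac{3x_0}{T-t}-138(T-t),\qquad u=-\frac{10x_2}{T-t}-\frac{u_0x_1}{(T-t)^4}.
$$

By (20) and (21) with $d=0$, each of the two outer intervals amplifies $\|z\|$ by at most $\sqrt{5/4}$. On the middle interval, $(\|z\|^2)'\le4\|z\|^2$, which gives a factor of at most $9$. Returning to $x$ costs a factor of at most $T^2$. Hence $M(R)<71$ for all $R$.

The table evaluates these proved bounds; no simulation is involved.

| $R$ | Affine feedback of [1] | Bilinear feedback |
|---|---|---|
| $100$ | $M>3\times10^4$ | $M<71$ |
| $200$ | $M>10^9$ | $M<71$ |
| $500$ | $M>10^{24}$ | $M<71$ |

## VII. Conclusion

For chained systems with triangular, linearly bounded uncertainty of bandwidth $k$, the optimal peaking exponent of affine prescribed-time feedback was determined. It equals $\max\{k/(k+1),(n-1)/(n+m)\}$ for analytic gains, and $k/(k+1)$ for smooth gains when $k\ge1$. Output feedback of order $m\ge1$ attains the same exponents as state feedback. Bilinear terms make the peak bounded in $x_0(0)$. For smooth affine controllers with $k=0$, every positive exponent is achievable, and the finer growth rate remains open.
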